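\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hypo}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ur}{\underline r}

\begin{document}

\title{Conditional laws given an extreme component:\\ the price of an unknown monotone centering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Consider a random pair $(X,Y)$ such that $Y$, centered and scaled, has a limit law $\Psi$ given that $X$ is large. Foug\`eres and Soulier showed that if the centering function is linear, random centering can speed up the estimation of $\Psi$. We determine how much of this gain survives when the centering function is only known to be monotone. We assume a limit in product form, density versions of their two second order conditions with known rates, and H\"older smoothness $s\in[1,2]$ for $\Psi$. The minimax risk in the supremum norm is obtained up to logarithmic factors. Suppose that the errors of deterministic and random centering at return period $t$ are $t^{-\alpha}$ and $t^{-\kappa}$, with $\alpha<\kappa$. Then the rate of the linear case is attainable above an explicit smoothness $s^*\in(1,3/2]$, and not below it. If $\alpha>1$ and $s=1$, the whole gain is lost: the exact minimax rate is $n^{-\alpha/(2\alpha+1)}$, that of deterministic centering, even if random centering makes no error at all. For $1<s<3/2$, the upper bound comes from an estimator that uses a different threshold at each resolution.
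\end{abstract}

\section{Introduction}

Consider a random pair $(X,Y)$ whose first component has a continuous distribution function $F_X$, and let $T=1/\{1-F_X(X)\}$ be the return period of $X$. In the conditional extreme value model of \citet{HT} and \citet{HR}, one has
\begin{equation}\label{eq:cev}
  \lim_{t\to\infty}\mathbb P(Y\le m(t)+a(t)y\mid T>t)=\Psi(y)
\end{equation}
for some functions $m$ and $a$ and a non degenerate distribution function $\Psi$. When the joint limit has product form, the deterministic centering $m(t)$ may be replaced by the random centering $m(T)$. Denote the errors of these two approximations by $c(t)$ and $\tilde c(t)$. The second one can be much smaller. For a Gaussian pair, $c(t)$ is of order $(\log t)^{-1/2}$ and $\tilde c$ vanishes. For other elliptical pairs, $\tilde c$ can be of order $c^2$ \citep{AFGS}.

The estimation of $\Psi$ was studied by \citet{FS}, hereafter FS. They proved two central limit theorems with rate $k^{-1/2}$ for estimators based on the $k$ most extreme of $n$ observations. In their Theorem~10, $m$ is any monotone function and $k^{1/2}c(n/k)\to0$. Their Theorem~14 needs only $k^{1/2}\tilde c(n/k)\to0$, but the centering must be a linear function of $X$. Neither theorem asks for more smoothness of $\Psi$ than differentiability. Can some estimator combine the generality of the first theorem with the rate of the second?

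We show that in general none can, and we find how close one can get. Suppose that $c(t)=t^{-\alpha}$ and $\tilde c(t)=t^{-\kappa}$ with $0<\alpha<\kappa$, and that $\Psi$ has smoothness $s\in[1,2]$, where $s=1$ means a bounded continuous density. Over the class defined in Assumption~\ref{hypo:class} below, the minimax rate is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
  n^{-\kappa/(2\kappa+1)}\vee n^{-s\beta}\;,\qquad
  \beta=\begin{cases}\kappa/(3\kappa+1-\alpha)&\text{if }\alpha\le1\;,\\
    \alpha/(2\alpha+1)&\text{if }\alpha>1\;.\end{cases}
\end{equation}
The first term is the limit of the rates allowed by Theorem~14 of FS. The second is the price of not knowing $m$. For $s=1$, part of the gain from random centering can be kept if $\alpha<1$. If $\alpha>1$, none of it can, and the rates of Theorem~10 of FS cannot be improved. We also show that every estimator fails on one fixed distribution, so the pointwise limit theorems cannot be extended either.

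The obstruction is the following. Let the density of $\Psi$ be a smooth profile multiplied by an oscillation of period $2h$, and let $m$ be a staircase whose steps are multiples of $2h$. The data may reveal the oscillation, but this locates $m$ only modulo $2h$. If the steps are numerous enough, the position of the profile relative to the oscillation stays hidden, and that position is part of the shape of $\Psi$.

We know of no published lower bound for this problem. Its closest relatives are the bounds of \citet{HW} and \citet{Drees} for the tail index, whose method gives the first term in~\eqref{eq:rate}. For the error distribution in a regression model, \citet{AVK} and \citet{MSW04,MSW09} obtain root-$n$ estimators when the regression function and the error density are smooth enough. \citet{WBCL} quantify the effect of a rough mean on variance estimation. Like them and \citet{LNS}, we use priors with matching moments. Periodic factors that leave moments unchanged go back to Stieltjes, see \citet{Heyde}. Superposing perturbations to obtain a single bad distribution is also classical, see e.g.\ \citet{Birge}.

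Section~\ref{sec:assump} defines the model and the rates. The lower bounds are stated in Section~\ref{sec:lower}, and the estimators are constructed in Section~\ref{sec:upper}. Section~\ref{sec:power} specializes the results to power rates. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Assumptions and preliminary results}\label{sec:assump}

All normalizing and rate functions are written as functions of the return period. We denote the supremum norm by $\|\cdot\|$ and set
\[
  w(y)=(1+|y|)^{-6}\;,\qquad \lambda(t,u)=1+|\log(u/t)|\;.
\]
The letter $C$ denotes constants that may change from line to line. The first assumption is in force throughout.

\begin{hypo}\label{hypo:rates}
  The functions $c$ and $\tilde c$ are continuous and nonincreasing on $[1,\infty)$, with $0\le\tilde c\le c\le1$, $c>0$ and $\lim_{t\to\infty}c(t)=0$. Both are geometrically convex, i.e.\ $c(t^{1-\theta}u^\theta)\le c(t)^{1-\theta}c(u)^\theta$ for $0<\theta<1$, and likewise for $\tilde c$.
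\end{hypo}

Geometric convexity holds for $t^{-\alpha}(\log \mathrm et)^{-\alpha'}$ with $\alpha,\alpha'\ge0$, and for $\tilde c\equiv0$. Now fix $s\in[1,2]$ and $K>0$.

\begin{hypo}\label{hypo:class}
  The function $F_X$ is continuous. There exist a nondecreasing function $m$ and a positive function $a$ on $[1,\infty)$, and a distribution function $\Psi$ with mean $0$, variance $1$ and continuous density $f$, with the following properties. For $y\in\mathbb R$ and $0<|z|\le1$,
  \begin{equation}\label{eq:S}
    f(y)\le Kw(y)\;,\qquad |f(y+z)-f(y)|\le K|z|^{s-1}w(y)\;.
  \end{equation}
  For all $t,u\ge1$, given $T=u$, the variables $\{Y-m(t)\}/a(t)$ and $\{Y-m(u)\}/a(t)$ have densities $g_{t,u}$ and $\tilde g_{t,u}$ such that
  \begin{align}
    |g_{t,u}-f|&\le K\,c(t\wedge u)\,\lambda(t,u)^7\,w\;,\label{eq:D}\\
    |\tilde g_{t,u}-f|&\le K\,\tilde c(t\wedge u)\,\lambda(t,u)^7\,w\;.\label{eq:R}
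  \end{align}
\end{hypo}

Let $\mathcal P_s(K)$ be the set of laws of $(X,Y)$ that satisfy Assumption~\ref{hypo:class}. Integrating~\eqref{eq:D} over $u>t$ shows that, given $T>t$, the pair $(T/t,\{Y-m(t)\}/a(t))$ converges in law to the product of a Pareto law and $\Psi$. Thus~\eqref{eq:cev} holds, and by convergence of types the standardized law $\Psi$ is determined by the law of $(X,Y)$. Comparing the means of $g_{t,u}$ and $\tilde g_{t,u}$ gives
\begin{equation}\label{eq:M}
  0\le m(u)-m(t)\le C\,a(t)\,c(t)\;,\qquad t\le u\le2t\;.
\end{equation}

\begin{rem}\label{rem:FS}
  Conditions~\eqref{eq:D} and~\eqref{eq:R} are density versions of Assumptions~3 and~5 of FS. In all our counterexamples, $X$ is standard exponential and $a\equiv1$. The measures $\nu_t$ and $\nu_t^\ddag$ of FS then have densities $\mathrm e^{-x}g_{t,t\mathrm e^x}(y)$ and $\mathrm e^{-x}\tilde g_{t,t\mathrm e^x}(y)$ on $\{x\ge-\log t\}$, a set which eventually contains any half plane $\{x\ge-\epsilon\}$. Geometric convexity gives $c(2t)\ge c(t)/C$, and the same for $\tilde c$. So the two second order conditions of FS hold, with rates $c$ and $\tilde c$, fourth moments in $y$, and a dominating measure with density $C(1+|x|)^7\mathrm e^{-x+Cx_-}w(y)$. Such a law satisfies all the distributional hypotheses of their Theorem~10, and all those of their Theorem~14 except linearity.
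\end{rem}

We observe $n$ independent copies of $(X,Y)$ and study the minimax risk
\[
  R_n=\inf_{\hat\Psi}\ \sup_{P\in\mathcal P_s(K)}\E_P\|\hat\Psi-\Psi\|\;.
\]
For real $k\in[1,n]$, define
\[
  A(k)=k^{-1/2}\vee\tilde c(n/k)\;,\qquad D(k)=\{c(n/k)/k\}^{1/3}\;,\qquad \ell(k)=\log\{\mathrm e+kc^2(n/k)\}\;.
\]
Here $A(k)$ is the error made with $k$ extreme observations when $m$ is known. The term $D(k)$ is the usual cube root error for a monotone function with range $c(n/k)$. Set
\[
  \varepsilon_n=\min_k A(k)\;,\qquad r_n=\min_k\{A(k)\vee D(k)\}\;,\qquad
  \ur_n=\min_k\{A(k)\vee D(k)\ell(k)^{-2/3}\}\;.
\]
Taking $k=\sqrt n$ shows that these sequences tend to zero. Since $D(k)\le k^{-1/3}$,
\begin{equation}\label{eq:compare}
  n^{-1/2}\le\varepsilon_n\le r_n\le\varepsilon_n^{2/3}\;,\qquad
  r_n\{\log(\mathrm e+n)\}^{-2/3}\le\ur_n\le r_n\;.
\end{equation}

\section{Lower bounds}\label{sec:lower}

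In what follows, $K_0$ is an absolute constant, specified in Section~\ref{subsec:proof-lower}.

\begin{theo}\label{theo:lower}
  If $s\in[1,2]$ and $K>K_0$, then $R_n\ge C^{-1}(\varepsilon_n\vee\ur_n^s)$ for all large $n$. This remains true if it is known that $X$ is standard exponential and that $a\equiv1$.
\end{theo}

A minimax bound does not by itself rule out a limit theorem for each fixed distribution. The next result does.

\begin{theo}\label{theo:single}
  Let $s\in[1,2]$ and $K>K_0$. For any estimators $\hat\Psi_n$ and any positive sequence $\gamma_n\to0$, there exists $P\in\mathcal P_s(K)$, with $X$ standard exponential and $a\equiv1$, such that
  \[
    \limsup_{n\to\infty}\ \mathbb P_P\big(\|\hat\Psi_n-\Psi\|\ge\gamma_n\ur_n^s\big)\ge1/4\;.
  \]
\end{theo}

The proofs follow the form of $\ur_n$. On each dyadic range of return periods, one of the three terms in its definition is at least $\ur_n$. Accordingly, the difference between two candidates for $\Psi$ is hidden there by the lack of data, by the second order error, or by a random staircase in $m$.

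\section{Nonparametric estimation of $\Psi$}\label{sec:upper}

\subsection{A single threshold}

Let $120\le k\le n$ and $M=\lfloor k/10\rfloor$. Rank the observations by decreasing $X$ and keep those of ranks $6M+1,\dots,8M$. Relabel their second components $Y_1,\dots,Y_{2M}$, by increasing $X$. Let $\hat m_1\le\dots\le\hat m_M$ be the least squares nondecreasing fit to $Y_1,Y_3,\dots,Y_{2M-1}$, and define
\[
  \hat a^2=\frac1{2(M-1)}\sum_{j=1}^{M-1}(Y_{2j+1}-Y_{2j-1})^2\;,\qquad
  \tilde\Psi_k(y)=\frac1M\sum_{j=1}^M\mathbf 1_{\{Y_{2j}\le\hat m_j+\hat ay\}}\;.
\]
For $k<120$, set $\tilde\Psi_k=0$. Fix a smooth even probability density $\chi$ supported in $[-1,1]$, and write $\chi_h=h^{-1}\chi(\cdot/h)$ and $\varphi_h=\chi_h-\chi_{2h}$.

\begin{prop}\label{prop:one}
  Let $s\in[1,3/2]$. Uniformly over $P\in\mathcal P_s(K)$ and $1\le k\le n$,
  \begin{align}
    \E\|\tilde\Psi_k-\Psi\|&\le C\{A(k)+D(k)^s\}\;,\label{eq:raw}\\
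    \E\|\chi_1*(\tilde\Psi_k-\Psi)\|&\le C\{A(k)+D(k)^2\}\;.\label{eq:low}
  \end{align}
  If moreover $s<3/2$ and $A(k)\le h\le1$, then
  \begin{equation}\label{eq:band}
    \E\|\varphi_h*(\tilde\Psi_k-\Psi)\|\le C\{h^{s-1}A(k)+h^{s-2}D(k)^2\}\;.
  \end{equation}
\end{prop}

\subsection{One threshold for each resolution}

For $1<s<3/2$, optimizing~\eqref{eq:raw} over $k$ does not in general match Theorem~\ref{theo:lower}. By~\eqref{eq:band}, coarse features of $\Psi$ call for a small $A(k)$ and fine features for a small $D(k)$. We therefore estimate them from different parts of the tail.

Let $k^\circ$ and $k^*$ attain the minima that define $\varepsilon_n$ and $r_n$. Take $n$ so large that $r_n<1$, and let $J=\lfloor\log_2(1/r_n)\rfloor$. For $0\le j\le J$, define $\theta_j\in[0,1]$ by $r_n^{\theta_j}=2^{-j}$. Set
\[
  k_j=(k^\circ)^{1-\theta_j}(k^*)^{\theta_j}\;,\qquad
  \breve\Psi=\chi_1*\tilde\Psi_{k^\circ}+\sum_{j=1}^J\varphi_{2^{-j}}*\tilde\Psi_{k_j}\;.
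\]
Finally let $s_n=\log\varepsilon_n/\log r_n$, which lies in $[1,3/2]$ by~\eqref{eq:compare}.

\begin{theo}\label{theo:upper}
  For $s\in[1,2]$, $K>0$ and all large $n$,
  \[
    R_n\le C\Lambda_n(\varepsilon_n\vee r_n^s)\;,
  \]
  where $\Lambda_n=1$ if $s=1$ or $s\ge3/2$, and $\Lambda_n=\min\{\log n,|s-s_n|^{-1}\}$ otherwise. The bound is attained by $\tilde\Psi_{k^*}$ if $s=1$, by $\breve\Psi$ if $1<s<3/2$, and by $\tilde\Psi_{k^\circ}$ if $s\ge3/2$.
\end{theo}

The proof is short and accounts for the choice of $k_j$, so we give it now.

\begin{proof}
  For $s=1$, apply~\eqref{eq:raw}. For $s\ge3/2$, use $\mathcal P_s(K)\subset\mathcal P_{3/2}(K)$, then~\eqref{eq:raw} and $D(k)^{3/2}\le k^{-1/2}$.

  Let $1<s<3/2$, $h=2^{-j}$ and $\theta=\theta_j$. The functions $A$ and $D$ are geometrically convex, and $D(k^\circ)^2\le(k^\circ)^{-1/2}\le\varepsilon_n$. Hence
  \[
    A(k_j)\le\varepsilon_n^{1-\theta}h\le h\;,\qquad D(k_j)^2\le\varepsilon_n^{1-\theta}h^2\;.
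  \]
  By~\eqref{eq:low} and~\eqref{eq:band}, the $j$-th term of $\breve\Psi$ estimates the corresponding term of $\chi_{2^{-J}}*\Psi=\chi_1*\Psi+\sum_{j=1}^J\varphi_{2^{-j}}*\Psi$ with risk at most
  \[
    C\varepsilon_n^{1-\theta}r_n^{s\theta}=C\varepsilon_n2^{-j(s-s_n)}\;.
  \]
  These $J+1\le C\log n$ bounds form a geometric progression, and each is at most $C(\varepsilon_n\vee r_n^s)$. Their sum is thus at most $C\Lambda_n(\varepsilon_n\vee r_n^s)$. Since $\chi$ is even, \eqref{eq:S} gives $\|\chi_{2^{-J}}*\Psi-\Psi\|\le Cr_n^s$.
\end{proof}

By~\eqref{eq:compare}, Theorems~\ref{theo:lower} and~\ref{theo:upper} always agree up to a power of $\log n$.

\section{Case of power rates}\label{sec:power}

Let $c(t)=t^{-\alpha}$ and $\tilde c(t)=t^{-\kappa}$ with $0<\alpha<\kappa\le\infty$. The value $\kappa=\infty$ stands for $\tilde c\equiv0$, and exponents are then read as limits. With $\beta$ as in~\eqref{eq:rate}, define
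\[
  s^*=\frac{\kappa}{(2\kappa+1)\beta}\in(1,3/2]\;.
\]

\begin{coro}\label{coro:power}
  Let $K>K_0$ and $s\in[1,2]$.
  \begin{enumerate}[(i)]
  \item If $s>s^*$ or $s\ge3/2$, then $R_n\asymp n^{-\kappa/(2\kappa+1)}$.
  \item If $s<s^*$ and $\alpha>1$, then $R_n\asymp n^{-s\alpha/(2\alpha+1)}$.
  \item If $s<s^*$ and $\alpha\le1$, then $C^{-1}n^{-s\beta}(\log n)^{-2s/3}\le R_n\le Cn^{-s\beta}$ for large $n$.
  \end{enumerate}
\end{coro}

The change at $\alpha=1$ comes from the identity $D(k)^3=k^{\alpha-1}n^{-\alpha}$. If $\alpha<1$, lowering the threshold makes $m$ easier to follow. If $\alpha>1$, the range of $m$ grows faster than the number of observations, and lowering the threshold makes $m$ harder to follow.

The next statement shows that linearity cannot be removed from Theorem~14 of FS, whatever the estimator. That theorem allows every intermediate sequence $k$ when $\tilde c\equiv0$.

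\begin{coro}\label{coro:clt}
  Let $c(t)=t^{-\alpha}$ and $\tilde c\equiv0$. Let $k=k_n\le n$ satisfy $k^{1/2}c(n/k)\to\infty$ if $\alpha>1$, and $k/(n\log^2n)^{2/3}\to\infty$ if $\alpha\le1$. For any estimators $\hat\Psi_n$, there is a law of $(X,Y)$ with the following properties. It satisfies the distributional hypotheses of Theorems~10 and~14 of FS, except that $m$ is monotone instead of linear. The variable $Y-m(T)$ is independent of $X$ and has a continuously differentiable distribution function $\Psi$. The sequence $k^{1/2}\|\hat\Psi_n-\Psi\|$ is not bounded in probability.
\end{coro}

\begin{rem}
  Theorems~\ref{theo:lower} and~\ref{theo:upper} also cover the logarithmic rates mentioned in the introduction. Let $c(t)=(\log\mathrm et)^{-1/2}$ and $K>K_0$. If $\tilde c\equiv0$, then $\varepsilon_n=n^{-1/2}$ and $r_n=n^{-1/3}$, so $R_n$ is of order $n^{-\min(s/3,1/2)}$ up to logarithmic factors. If $\tilde c=c^2$, then $\varepsilon_n\asymp r_n\asymp1/\log n$. Hence $R_n\asymp1/\log n$ for every $s$, and linearity can be dropped at no cost in rate.
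\end{rem}

\begin{rem}
  We have not determined the exact logarithmic factor in case~(iii), nor at $s=s^*<3/2$. Our thresholds depend on $c$ and $\tilde c$, and adaptation is not considered. The lower bounds use centering functions with jumps, which the model of FS allows. They make no claim about classes of smooth centering functions.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Lower bounds}\label{subsec:proof-lower}

Let $\mathcal E$ be the set of continuous probability densities $f$ such that $f/w$ is bounded away from $0$ and $\infty$ and the Fourier transform of $f$ has compact support. We often use the inequality $w(y-x)\le(1+|x|)^6w(y)$.

\begin{lem}\label{lem:E}
  The set $\mathcal E$ contains a density $f^0$ with mean $0$ and variance $1$. Each $f\in\mathcal E$ extends to an entire function, and for $y\in\mathbb R$ and $-1\le x\le1$,
  \begin{equation}\label{eq:strip}
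    |f'(y)|\le Cw(y)\;,\qquad|f(y+\mathrm ix)|\le(1+Cx^2)f(y)\;.
  \end{equation}
  Moreover, for all large enough $\omega$,
  \begin{equation}\label{eq:orth}
    \int y^lf(y-\theta)\cos(\omega y)\dd y=0\;,\qquad l=0,1,2\;,\quad\theta\in\mathbb R\;.
  \end{equation}
\end{lem}

\begin{proof}
  Let $g\ne0$ have a smooth, compactly supported Fourier transform. Then $g$ is entire, and $g$ and its derivatives decay faster than any power on horizontal strips. Normalizing and standardizing $w*|g|^2$ gives $f^0$.

  If $f\in\mathcal E$, we can choose $g$ such that $f=f*g$. Then $f$ is entire, and $f'$ and $f''$ are bounded by $Cw(y)$ at $y+\mathrm ix$. Therefore
  \[
    |f(y+\mathrm ix)|\le\{f(y)^2+x^2f'(y)^2\}^{1/2}+Cx^2w(y)\le(1+Cx^2)f(y)\;.
  \]
  Finally, \eqref{eq:orth} holds as soon as the Fourier transform of $f$ vanishes near $\pm\omega$.
\end{proof}

Let $K_0$ be a constant with which $f^0$ satisfies~\eqref{eq:S} for $s=2$. Let $P^0$ be the law under which $X$ is standard exponential and $Y$ is independent of $X$ with density $f^0$. Then $P^0\in\mathcal P_s(K_0)$ for all $s$, with $m\equiv0$ and $a\equiv1$.

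Write $I_j=[2^j,2^{j+1})$ for $j\ge0$. We call $P\in\mathcal P_s(K)$ \emph{elementary} if
\begin{itemize}
\item $X$ is standard exponential, $a\equiv1$, and $m$ takes its values in $2^{-l}\mathbb Z$ for some integer $l$;
\item given $T=u\in I_j$, the variable $Y-m(u)$ has a density $f_j\in\mathcal E$ that depends only on $j$;
\item $f_j=f$ for all but finitely many $j$.
\end{itemize}
The law $P^0$ is elementary. Both lower bounds rest on the following result.

\begin{prop}\label{prop:perturb}
  Let $P\in\mathcal P_s(K)$ be elementary and let $\zeta>0$. There exists $\gamma>0$ such that, for all large $n$ and every estimator $\hat\Psi_n$, some elementary $P^*\in\mathcal P_s(K+\zeta)$ satisfies
  \begin{equation}\label{eq:close}
    d_{TV}(P,P^*)\le\zeta\;,\qquad|f_j^*-f_j|\le\zeta w\;,\qquad|m^*(u)-m(u)|\le\zeta\log(\mathrm eu)
  \end{equation}
  for all $j$ and $u$, and $\mathbb P_{P^*}(\|\hat\Psi_n-\Psi^*\|\ge\gamma\ur_n^s)\ge1/3$.
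\end{prop}

\begin{proof}
  Here $C$ depends only on $P$ and $K$. We choose first $\eta\le1/3$ small, then $\delta\le\eta$ small, and then $n$ large. Write $r=\ur_n$. Let $h$ be the integer power of $2$ in $(\delta r/2,\delta r]$, and set
  \[
    \tau=\eta h^{s-1}\;,\qquad p_\iota(y)=1+(-1)^\iota\tau\cos(\pi y/h)\;,\quad\iota=0,1\;.
  \]
  For large $n$, the function $m$ takes its values in $2h\mathbb Z$, and~\eqref{eq:orth} holds with $\omega=\pi/h$ for every $f_j$. In particular
  \[
    q_{j,\theta}(y)=f_j(y-\theta)\,p_0(y)
  \]
  is a probability density for every real $\theta$.

  \medskip\noindent\emph{Step 1: three types of intervals.}
  The expected number of observations with $T\in I_j$ is $n_j=n2^{-j-1}$. Put $c_j=c(2^{j+1})$, $\tilde c_j=\tilde c(2^{j+1})$, $v_j=n_jc_j^2$ and $\ell_j=\log(\mathrm e+v_j)$. We say that $I_j$ has type~(a) if $n_j\le r^{-2}$, type~(b) if $n_j>r^{-2}$ and $\tilde c_j\ge r$, and type~(c) otherwise. All but finitely many intervals have type~(a). For type~(c), the definition of $\ur_n$, applied with $k=n_j$, gives
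  \begin{equation}\label{eq:typec}
    c_j\ge n_jr^3\ell_j^2>r\ell_j^2\;,\qquad\text{and hence }v_j>1\;.
  \end{equation}
  For these $j$, define
  \[
    L_j=2\lceil\log(v_j/\delta^2)\rceil\le8\ell_j\log(1/\delta)\;,\qquad
    B_j=\lfloor\eta c_j/(L_jh)\rfloor\;.
  \]
  By~\eqref{eq:typec}, $\eta c_j/(L_jh)\ge\eta/\{8\delta\log(1/\delta)\}\ge1$ for small $\delta$. Thus $L_jh\le1$ and $B_j\ge\eta c_j/(2L_jh)$. Using~\eqref{eq:typec} again, and $1/r<n_j^{1/2}$, we get
  \begin{equation}\label{eq:cells}
    \frac{n_jL_jh^2}{B_j}\le\frac{2n_jL_j^2h^3}{\eta c_j}\le\frac{128\,\delta^3\log^2(1/\delta)}{\eta}\;,\qquad
    B_j\le\frac{c_j}{\delta r}\le\frac{v_j^{1/2}}\delta\;.
  \end{equation}
  Cut each $I_j$ of type~(c) into $B_j$ subintervals of equal probability for $T$, called cells, and put $L_I=L_j$ for each such cell $I$. Each interval of type~(a) or~(b) is a single cell, with $L_I=0$. Let $b_I\in2h\mathbb Z$ be the sum of $hL_{I'}$ over the cells $I'$ to the left of $I$.

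  \medskip\noindent\emph{Step 2: two priors.}
  Fix $\iota\in\{0,1\}$. For the cells of type~(c), draw independent variables $S_I$ from the binomial law with parameters $(L_I,1/2)$, conditioned to have the parity of $\iota$. Define a step function $\sigma$ by $\sigma=b_I+hS_I$ on these cells, and $\sigma=b_I+\iota h$ on the others.

  On each cell, $\sigma-\iota h$ belongs to $2h\mathbb Z\cap[b_I,b_I+hL_I]$. Hence $\sigma$ is nondecreasing. An interval $[t,u]$ meets at most $2\lambda(t,u)$ intervals $I_j$, and for those of type~(c) we have $B_jL_jh\le\eta c_j\le\eta c(t)$. Therefore, for all $t,u\ge1$,
  \begin{equation}\label{eq:sigma}
    |\sigma(u)-\sigma(t)|\le2\eta\,c(t\wedge u)\lambda(t,u)\;,\qquad 0\le\sigma(u)\le3\eta\log(\mathrm eu)\;.
  \end{equation}
  Let $d_j=-\iota h$ if $I_j$ has type~(b), and $d_j=0$ otherwise. Then $|d_j|\le\eta\tilde c(u)$ for $u\in I_j$.

  Define $P^*$ by keeping the law of $X$ and giving $Y-m(u)$, conditionally on $T=u\in I_j$, the density $q_{j,\sigma(u)+d_j}$. Since $p_0(y+\sigma(u))=p_\iota(y)$, this corresponds to
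  \[
    m^*=m+\sigma\;,\qquad f_j^*=f_j(\cdot-d_j)\,p_\iota\;,\qquad f^*=fp_\iota\;.
  \]

  \medskip\noindent\emph{Step 3: $P^*$ belongs to the model.}
  All these densities are in $\mathcal E$. By~\eqref{eq:orth}, $f^*$ has mean $0$ and variance $1$. Since $p_\iota\le1+\eta$ and $|p_\iota(y+z)-p_\iota(y)|\le\pi\eta|z|^{s-1}$, condition~\eqref{eq:S} holds with constant $K+C\eta$. So does~\eqref{eq:R}, because
  \[
    |f_j^*-f^*|\le(1+\eta)\{|f_j-f|+C|d_j|w\}\;.
  \]
  For~\eqref{eq:D}, let $u\in I_j$, $x=m(u)-m(t)$ and $x'=\sigma(u)-\sigma(t)$. Both $x$ and $x'$ are multiples of the period of $p_\iota$, so
  \[
    g^*_{t,u}-f^*=p_\iota\,\{g_{t,u}-f+f_j(\cdot-x-x'-d_j)-f_j(\cdot-x)\}\;.
  \]
  Iterating~\eqref{eq:M} gives $|x|\le C\lambda(t,u)$, and~\eqref{eq:sigma} gives $|x'+d_j|\le3\eta c(t\wedge u)\lambda(t,u)$. By~\eqref{eq:strip}, the difference of the last two terms is bounded by $C\eta c(t\wedge u)\lambda(t,u)^7w$. Hence~\eqref{eq:D} also holds with constant $K+C\eta$, and $P^*$ is elementary.

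  Finally, $|f_j^*-f_j|\le C\eta w$ and $\int|q_{j,\theta}-f_j|\le\tau+C|\theta|$. With~\eqref{eq:sigma} and $\E\log(\mathrm eT)=2$, the latter gives $d_{TV}(P,P^*)\le C\eta$. We now fix $\eta$ so small that $P^*\in\mathcal P_s(K+\zeta)$ and~\eqref{eq:close} hold for both values of $\iota$ and all values of the $S_I$.

  \medskip\noindent\emph{Step 4: the two mixtures are close.}
  Let $\mathbb P_\iota$ be the law of the sample, averaged over the $S_I$. The first components have the same law under $\mathbb P_0$ and $\mathbb P_1$, and we condition on them. The groups of variables $Y_i-m(T_i)$ belonging to different cells are then independent under both laws. So $d_{TV}(\mathbb P_0,\mathbb P_1)$ is at most the sum of the expected contributions of the three types.

  On a cell $I$ of type~(b), the observations have density $q_{j,b_I}$ under both laws, and the contribution is zero.

  On a cell of type~(a), the densities are $q_{j,b_I}$ and $q_{j,b_I+h}$. Their squared Hellinger distance is at most $Ch^2\int(f_j')^2/f_j\le Ch^2$. These cells contain on average at most $2r^{-2}$ observations in all. Together they contribute at most $Ch/r\le C\delta$.

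  Consider a cell $I\subset I_j$ of type~(c) with $N$ observations. Write $L=L_j$ and $Q_\theta=q_{j,\theta}^{\otimes N}$, which is an entire function of $\theta$. The distance between the two mixtures on this cell is
  \[
    \Gamma_I=2^{-L}\Big\|\sum_{l=0}^L(-1)^l\binom LlQ_{b_I+lh}\Big\|_1
    \le2^{-L}h^L\sup_{\theta\in\mathbb R}\|\partial_\theta^LQ_\theta\|_1\;.
  \]
  By~\eqref{eq:strip}, $\|Q_z\|_1\le\{1+C(\operatorname{Im}z)^2\}^N$ when $|\operatorname{Im}z|\le1$. Cauchy's formula on circles of radius $Lh\le1$ then gives
  \[
    \Gamma_I\le2^{-L}\,\frac{L!}{L^L}\,(1+CL^2h^2)^N\;.
  \]
  The variable $N$ is binomial with mean $n_j/B_j$. By the first bound in~\eqref{eq:cells}, for small $\delta$,
  \[
    \E\,\Gamma_I\le2^{-L}\exp(CL^2h^2n_j/B_j)\le\mathrm e^{-L/2}\le\delta^2/v_j\;.
  \]
  By the second bound in~\eqref{eq:cells}, the cells of $I_j$ contribute at most $\delta v_j^{-1/2}$ in all. We have $v_j\ge2v_{j+1}$ for all $j$, and $v_j>1$ for type~(c). So the sum over the intervals of type~(c) is at most $4\delta$. We can therefore fix $\delta$ such that $d_{TV}(\mathbb P_0,\mathbb P_1)\le1/3$.

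  \medskip\noindent\emph{Step 5: conclusion.}
  Under the prior $\iota$, the limit law $\Psi_\iota$ has density $fp_\iota$, whatever the $S_I$. The increment of $\Psi_0-\Psi_1$ over $[-h/2,h/2]$ is at least $(4\tau h/\pi)\min_{[-1,1]}f$. Thus $\|\Psi_0-\Psi_1\|\ge2\gamma r^s$ for some $\gamma>0$ that does not depend on $n$. It follows that
  \[
    \sum_{\iota=0,1}\mathbb P_\iota(\|\hat\Psi_n-\Psi_\iota\|\ge\gamma r^s)\ge1-d_{TV}(\mathbb P_0,\mathbb P_1)\ge2/3\;.
  \]
  Some value of $\iota$ and of the $S_I$ then gives the required $P^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
  Proposition~\ref{prop:perturb}, applied to $P^0$ with $\zeta=K-K_0$, gives $R_n\ge\gamma\ur_n^s/3$.

  For the other term, fix $\omega$ such that~\eqref{eq:orth} holds for $f^0$, and let $f^1(y)=f^0(y)\{1+\eta\varepsilon_n\cos(\omega y)\}$. Define $P^1$ like $P^0$, except that $Y$ has conditional density $f^1$ on the intervals $I_j$ with $n_j\le\varepsilon_n^{-2}$. On the other intervals, $\tilde c_j\ge\varepsilon_n$ by the definition of $\varepsilon_n$. Hence $P^1\in\mathcal P_s(K_0+C\eta)$, with $m\equiv0$ and limit density $f^1$. The squared Hellinger distance between the laws of the sample under $P^0$ and $P^1$ is at most $C\eta^2$, and the two limit laws are at distance at least $\eta\varepsilon_n/C$. For small $\eta$, the argument of Step~5 gives $R_n\ge\varepsilon_n/C$.
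\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:single}]
  Starting from $P_0=P^0$, we construct elementary laws $P_i$ and sample sizes $N_i$ by induction. Write $e_i=\gamma_{N_i}\ur_{N_i}^s$. At stage $i\ge1$, choose $\zeta_i>0$ such that
  \[
    2^i\zeta_i\le K-K_0\;,\qquad 2^i\zeta_i\le\min\{e_l,1/(12N_l)\}\quad\text{for }1\le l<i\;.
  \]
  Apply Proposition~\ref{prop:perturb} to $P_{i-1}$ and $\zeta_i$. Since $\gamma_n\to0$, we obtain $N_i>N_{i-1}$ and $P_i$ such that
  \[
    \mathbb P_{P_i}(\|\hat\Psi_{N_i}-\Psi_{P_i}\|\ge2e_i)\ge1/3\;.
  \]
  All the $P_i$ belong to $\mathcal P_s(K)$. By~\eqref{eq:close}, their centering functions converge pointwise, and their densities $f_j$ and $f$ converge uniformly after division by $w$. The limits define a law $P$, which is the limit of the $P_i$ in total variation by Scheff\'e's lemma. The monotonicity of $m$, the continuity and the first two moments of $f$, and the inequalities~\eqref{eq:S}--\eqref{eq:R} pass to the limit. So $P\in\mathcal P_s(K)$.

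  By the choice of the $\zeta_i$, we have $d_{TV}(P,P_i)\le1/(12N_i)$ and $\|\Psi_P-\Psi_{P_i}\|\le e_i$. Hence $\mathbb P_P(\|\hat\Psi_{N_i}-\Psi_P\|\ge e_i)\ge1/3-1/12$ for every $i$.
\end{proof}

\subsection{Upper bounds}

In this subsection, $C$ depends only on $s$, $K$ and $\chi$. Proposition~\ref{prop:one} is trivial for $k<120$, since $A(k)$ and $h$ are then bounded below. Let $k\ge120$ and $t=n/k$, and write $A$, $D$, $c$, $\tilde c$ for $A(k)$, $D(k)$, $c(t)$, $\tilde c(t)$.

The numbers of observations with $T\ge t$ and with $T>2t$ are binomial, with means $k$ and $k/2$. Since $8M\le0.8k$ and $6M\ge0.55k$, Chebyshev's inequality shows that all the retained observations have $T\in[t,2t]$, except with probability at most $C/k\le CA^2$. We condition on first components for which this holds. As $\tilde\Psi_k$ is scale invariant, we may assume that $a(t)=1$.

By~\eqref{eq:R} and~\eqref{eq:M}, we then have $Y_i=m_i+Z_i$, where $m_1\le\dots\le m_{2M}\le m_1+Cc$ and the $Z_i$ are independent, with densities within $C\tilde cw$ of $f$. In particular,
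\begin{equation}\label{eq:Z}
  |\E Z_i|+|\E Z_i^2-1|\le C\tilde c\;,\qquad\E Z_i^4\le C\;.
\end{equation}
Set $\Delta_j=\hat m_j-m_{2j}$ and $\bar\Delta=M^{-1}\sum_j\Delta_j$. The next lemma adapts the standard analysis of isotonic regression, see \citet{Zhang}.

\begin{lem}\label{lem:iso}
  We have $\E(\hat a^2-1)^2+\E\bar\Delta^2\le CA^2$. For $1\le s\le3/2$ and $0<h\le1$,
  \[
    \frac1M\sum_{j=1}^M\E|\Delta_j|^s\le C(A+D^s)\;,\qquad
    \frac1M\sum_{j=1}^M\E\big(\Delta_j^2\wedge h|\Delta_j|\big)\le C(hA+D^2)\;.
  \]
\end{lem}

\begin{proof}
  The increments of the $m_i$ are nonnegative and have a bounded sum, so~\eqref{eq:Z} gives $|\E\hat a^2-1|\le C(\tilde c+1/M)$. The terms of $\hat a^2$ are $1$-dependent with bounded variances, so its variance is at most $C/M$. The isotonic fit preserves the sum of the data. Thus $\bar\Delta$ is within $C/M$ of $M^{-1}\sum_jZ_{2j-1}$, and the first claim follows.

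  Let $\bar Y_{i,l}$ be the average of $Y_{2i-1},Y_{2i+1},\dots,Y_{2l-1}$. We use the formula $\hat m_j=\max_{i\le j}\min_{l\ge j}\bar Y_{i,l}$ \citep[Chapter~1]{RWD}. Let $N_j$ be the largest $N\in\{2,4,8,\dots\}$ such that
  \begin{equation}\label{eq:admissible}
    N\le j\le M-N+1\qquad\text{and}\qquad m_{2(j+N-1)}-m_{2(j-N+1)-1}\le N^{-1/2}\;,
  \end{equation}
  with $N_j=1$ if there is none. Taking $l=j+N_j-1$ bounds $\hat m_j$ from above, and taking $i=j-N_j+1$ bounds it from below. Each bound involves the largest absolute average of the centered $Z$'s over windows with one fixed endpoint and length at least $N_j$. By Doob's inequality on dyadic ranges of lengths, this maximum has second moment at most $C/N_j$. Therefore
  \[
    |\Delta_j|\le C\tilde c+\xi_j\;,\qquad\text{with }\xi_j\ge0\text{ and }\E\xi_j^2\le C/N_j\;.
  \]
  If $N_j=N$, then~\eqref{eq:admissible} fails for $2N$. Its first condition fails for at most $4N$ indices. Over the other indices, the increments in its second condition sum to at most $CNc$. So
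  \[
    \#\{j:N_j=N\}\le4N+\min(M,CcN^{3/2})\;.
  \]
  Sum over dyadic $N\le M$, splitting the second term at $N=(M/c)^{2/3}$. This gives
  \begin{gather*}
    \frac1M\sum_jN_j^{-s/2}\le C\{M^{-s/2}+(c/M)^{s/3}\}\;,\\
    \frac1M\sum_j\big(N_j^{-1}\wedge hN_j^{-1/2}\big)\le C\{hM^{-1/2}+(c/M)^{2/3}\}\;.
  \end{gather*}
  Since $M\asymp k$, the two remaining claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
  By Lemma~\ref{lem:iso}, $\hat a\in[1/2,2]$ except with probability at most $CA^2$. All the norms to be estimated are bounded by $2$. Moreover $A^2\le A$, and $A^2\le h^{s-1}A$ when $A\le h\le1$. So the exceptional events can be discarded.

  Condition also on the $Y_i$ with odd index. Then $\tilde\Psi_k$ is the empirical distribution function of the independent variables $U_j=(Z_{2j}-\Delta_j)/\hat a$, whose densities are bounded by $C$. With $F_j$ the distribution function of $Z_{2j}$, write $\tilde\Psi_k-\Psi=G_1+G_2+G_3$, where
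  \[
    G_2(y)=\frac1M\sum_j(F_j-\Psi)(\hat ay+\Delta_j)\;,\qquad
    G_3(y)=\frac1M\sum_j\Psi(\hat ay+\Delta_j)-\Psi(y)\;,
  \]
  and $G_1$ is $\tilde\Psi_k$ minus its conditional mean.

  \medskip\noindent\emph{The term $G_1$.}
  Symmetrization and Doob's inequality give $\E\|G_1\|\le CM^{-1/2}$, which suffices for~\eqref{eq:raw} and~\eqref{eq:low}.

  For~\eqref{eq:band}, let $p=1/(3/2-s)\ge2$. The function $G=\varphi_h*G_1$ is the centered average of the $H((\cdot-U_j)/h)$, where $H(x)=\int_{-\infty}^x\varphi_1$ is smooth and supported in $[-2,2]$. Let $\mu(y)=M^{-1}\sum_j\mathbb P(|y-U_j|\le2h)$, so that $\mu\le Ch$ and $\int\mu=4h$. The inequality of \citet{Ros} states that $\E|\sum V_j|^p\le C\{(\sum\E V_j^2)^{p/2}+\sum\E|V_j|^p\}$ for independent centered $V_j$. Since $hM\ge Mk^{-1/2}\ge1$, it gives
  \[
    \E|G(y)|^p+\E|hG'(y)|^p\le C\mu(y)\,h^{p/2-1}M^{-p/2}\;.
  \]
  Now $\|G\|^p\le p\int|G|^{p-1}|G'|\le ph^{-1}\int(|G|^p+|hG'|^p)$. Hence
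  \[
    \E\|G\|\le Ch^{1/2-1/p}M^{-1/2}\le Ch^{s-1}A\;.
  \]

  \medskip\noindent\emph{The term $G_2$.}
  Both $\|G_2\|$ and the Lipschitz constant of $G_2$ are at most $C\tilde c$. As $\int\varphi_h=0$, we also have $\|\varphi_h*G_2\|\le Ch\tilde c\le Ch^{s-1}A$.

  \medskip\noindent\emph{The term $G_3$.}
  By~\eqref{eq:S}, the functions $f$ and $z\mapsto zf(z)$ are bounded and H\"older with exponent $s-1$. So, for $v\in[1/2,2]$ and real $x,y$,
  \[
    |\Psi(vy+x)-\Psi(y)-xf(vy)|\le C|v-1|+C|x|^s\;.
  \]
  Thus $\|G_3\|\le C(|\hat a-1|+|\bar\Delta|+M^{-1}\sum_j|\Delta_j|^s)$, and Lemma~\ref{lem:iso} yields~\eqref{eq:raw}.

  Next fix $y$ and let $W(v,x)=\int\varphi_h(y-z)\Psi(vz+x)\dd z$. The functions $\varphi_h$ and $\varphi_h'$ have integral zero and are supported in $[-2h,2h]$. The same H\"older properties therefore give, uniformly in $y$,
  \[
    |\partial_vW(v,0)|+|\partial_xW(v,x)|\le Ch^{s-1}\;,\qquad|\partial_x^2W(v,x)|\le Ch^{s-2}\;.
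  \]
  Consequently,
  \[
    |W(v,x)-W(1,0)-x\,\partial_xW(v,0)|\le Ch^{s-1}|v-1|+Ch^{s-2}\big(x^2\wedge h|x|\big)\;.
  \]
  Taking $v=\hat a$ and averaging over $x=\Delta_j$, we obtain
  \[
    \|\varphi_h*G_3\|\le Ch^{s-1}\big(|\hat a-1|+|\bar\Delta|\big)+\frac{Ch^{s-2}}M\sum_j\big(\Delta_j^2\wedge h|\Delta_j|\big)\;.
  \]
  Lemma~\ref{lem:iso} now yields~\eqref{eq:band}. If $\varphi_h$ is replaced by $\chi_1$, the three derivatives of $W$ are bounded by $C$. The same computation with $h=1$ then gives~\eqref{eq:low}.
\end{proof}

\subsection{Power rates}

\begin{proof}[Proof of Corollary~\ref{coro:power}]
  Balancing the two terms of $A$ gives $\varepsilon_n=n^{-\kappa/(2\kappa+1)}$.

  Let $\alpha\le1$, so that $D$ is nonincreasing. If $\kappa=\infty$, the choice $k=n$ is optimal and $r_n=n^{-1/3}$. Otherwise $\tilde c(n/k)=D(k)=n^{-\beta}$ at $k=n^{1-\beta/\kappa}$. At this point $kD(k)^3=c(n/k)\ge\tilde c(n/k)=D(k)$, so $k^{-1/2}\le D(k)$. Since $\tilde c(n/k)$ increases with $k$, we get $r_n=n^{-\beta}$.

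  Let $\alpha>1$ and $k^*=n^{2\beta}$. Then $A(k^*)=D(k^*)=n^{-\beta}$, and $A(k)\ge n^{-\beta}$ for $k\le k^*$. For $k=xk^*$ with $x\ge1$,
  \[
    D(k)=n^{-\beta}x^{(\alpha-1)/3}\;,\qquad\ell(k)=\log(\mathrm e+x^{2\alpha+1})\;.
  \]
  Hence $r_n=n^{-\beta}$ and $\ur_n\asymp n^{-\beta}$.

  In both cases $s_n=s^*$. The claims follow from Theorems~\ref{theo:lower} and~\ref{theo:upper} and from~\eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:clt}]
  By the previous proof and~\eqref{eq:compare}, the conditions on $k$ imply that $k^{1/2}\ur_n\to\infty$. Apply Theorem~\ref{theo:single} with $s=1$ and $\gamma_n=(k^{1/2}\ur_n)^{-1/2}$. Under the resulting law, $k^{1/2}\|\hat\Psi_n-\Psi\|$ is not bounded in probability. Condition~\eqref{eq:R} with $\tilde c\equiv0$ and $a\equiv1$ says that $Y-m(T)$ is independent of $X$ and has the continuous density $f$. The hypotheses of FS hold by Remark~\ref{rem:FS}.
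\end{proof}

\end{document}
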